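# ON THE EXACT PROJECTION COMPLEXITY OF MINIMIZING A LARGE-SCALE QUADRATIC OVER A NON-CONVEX SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A long projected gradient step can tell a global minimizer from a spurious one, but it can also destabilize the iteration. We determine how far this effect can be exploited when the constraint is an arbitrary closed set, known only through a projection oracle. Let the objective have curvature in $[\mu,L]$, $0<\mu<L$, and let $\gamma$ be a known bound on a generalized Lagrange multiplier of the solution. For quadratics with $\gamma<\mu$, we find the exact minimax distance to the global minimizer after $N$ projections, for every $N$, over randomized methods and unrestricted dimension. Relative to the initial distance, it lies between $\rho^N$ and $17\rho^N$, where $\rho=(L-\mu)/(L+\mu-2\gamma)$. An optimal method needs one matrix-vector product per projection. For non-quadratic objectives, the minimax distance is at most $\sqrt2$ times larger. Momentum can save gradient evaluations, but it cannot improve the rate per projection. For $\gamma\ge\mu$, beating the guarantee of a single projected gradient step by a constant factor takes exponentially many projections in the dimension.

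**Index Terms:** large-scale optimization, non-convex constraints, quadratic programming, global convergence, oracle complexity

## 1. INTRODUCTION

We consider the problem

$$\min_{x\in\mathbb R^n}\ f(x)=\tfrac12x^TAx-b^Tx\qquad\text{subject to }x\in\mathcal C,\tag{1}$$

where $A$ is symmetric, $\mu I\preceq A\preceq LI$, and $\mathcal C$ is a closed set onto which we can project. Examples include the sphere, unit-modulus vectors, orthonormal frames and low-rank matrices. We take $0<\mu<L$. When $\mathcal C$ lies on a sphere, a shift of $A$ makes positivity automatic.

Vu, Raich and Fu [1] analyzed projected gradient descent (PGD) on the unit sphere. They showed that a stationary point with Lagrange multiplier $\gamma$ is a fixed point for step size $\alpha$ exactly when $\alpha\gamma<1$. Global minimizers have the smallest multiplier, so long steps act as a filter. Near a strict local minimum, they found the best rate to be $(\lambda_1-\lambda_{n-1})/(\lambda_1+\lambda_{n-1}-2\gamma)$. Here $\lambda_1,\lambda_{n-1}$ are the extreme eigenvalues of $A$ on the tangent space, assumed to have positive sum. They conjectured that suitable long steps give global convergence, and proposed momentum as a further direction. This raises a broader question: when can gradients and non-convex projections find a global minimizer, and how fast?

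For the trust-region subproblem, globally convergent first-order methods are known [2, 3, 4], but they rely on the geometry of the ball. For general closed sets, the standard guarantees for splitting methods concern stationary points [5, 6].

The closest results come from the Frank–Wolfe literature. There the solution minimizes $f$ over a convex hull, which is our case $\gamma=0$. Allen-Zhu et al. [7] averaged long steps projected onto low-rank matrices and obtained $O((L/\mu)\log(1/\epsilon))$ iterations. Garber and Wolf [8] used projections onto sets of extreme points. Garber [9] recently proved lower bounds for weak proximal oracles. These include $\Omega(L/\mu)$ sparse projections for deterministic methods to reach a fixed accuracy on a quadratic. Thus linear dependence on the condition number was already known in related models with $\gamma=0$. Lower bounds for linear oracles appear in [10, 11], and exact minimax results for unconstrained minimization in [12].

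Our main result is the exact complexity of (1) in the projection oracle model. We extend the multiplier $\gamma$ to arbitrary closed sets. For $\gamma<\mu$, put

$$\ell_1=\mu-\gamma,\quad \ell_2=L-\gamma,\quad \kappa=\frac{\ell_2}{\ell_1},\quad \rho=\frac{\kappa-1}{\kappa+1}=\frac{L-\mu}{L+\mu-2\gamma}.\tag{2}$$

We prove the following, with lower bounds holding in sufficiently large dimension.

- If $\gamma<\mu$, a simple method with a precomputed schedule is exactly minimax optimal for the distance to the solution, for each budget $N$ (Theorems 1 and 4). The local formula of [1], with $L,\mu$ in place of $\lambda_1,\lambda_{n-1}$, is the best global rate of any method.
- The same rate per projection holds for smooth objectives with curvature in $[\mu,L]$, if work on $f$ is not counted (Theorem 2). A second method reaches relative distance $\epsilon$ with $O(\kappa\log(\kappa/\epsilon))$ projections and only $O(\sqrt\kappa\log(\kappa/\epsilon))$ gradients (Theorem 3).
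- The threshold $\gamma<\mu$ is sharp. At $\gamma=\mu$, the complexity is already exponential in $n$ (Theorem 5).

Our methods keep two or three vectors in memory, and we make no claim about the conjecture of [1] for plain PGD. The projection lower bounds concern sets given by an oracle. They do not rule out faster methods for an explicitly known set, such as the whole sphere.

## 2. SOLUTION PROPERTIES

In this section, $f$ is any differentiable function with curvature in $[\mu,L]$, meaning that for all $x,y$,

$$\tfrac\mu2\|x-y\|^2\le f(x)-f(y)-\nabla f(y)^T(x-y)\le\tfrac L2\|x-y\|^2.\tag{3}$$

We write $\mathcal P(z)$ for a nearest point of $\mathcal C$ to $z$, with ties broken arbitrarily.

**Definition 1.** *A point $x_\star\in\mathcal C$ has **multiplier** $\gamma\in\mathbb R$ if*

$$\nabla f(x_\star)^T(x-x_\star)+\tfrac\gamma2\|x-x_\star\|^2\ge0\qquad\text{for all }x\in\mathcal C.\tag{4}$$

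Any larger number is then also a multiplier. Suppose $\mathcal C$ lies on a sphere centered at the origin. Then $x_\star^T(x-x_\star)=-\frac12\|x-x_\star\|^2$ on $\mathcal C$, so adding $\frac\tau2\|x\|^2$ to $f$ adds $\tau$ to each of $\mu,L,\gamma$. This leaves (2) unchanged, so indefinite quadratics on such sets are covered.

The next facts are standard. See [13] for fixed-point conditions of this type and [14] for the related convex envelopes.

**Lemma 1.** *Let $x_\star\in\mathcal C$.*

*(i) For $\gamma>0$, (4) holds if and only if $x_\star$ is a nearest point of $\mathcal C$ to $x_\star-\nabla f(x_\star)/\gamma$.*

*(ii) If (4) holds with $\gamma\le\mu$, then $x_\star$ is a global minimizer. It is unique if $\gamma<\mu$.*

*(iii) For any $y$, the point $x=\mathcal P(y-\nabla f(y)/L)$ satisfies $f(x)-f(x_\star)\le\frac{L-\mu}2\|y-x_\star\|^2$.*

*Proof.* For (i), expand the squared distances. For (ii), (3) and (4) give $f(x)-f(x_\star)\ge\frac{\mu-\gamma}2\|x-x_\star\|^2$ on $\mathcal C$. For (iii), $x$ minimizes $f(y)+\nabla f(y)^T(\cdot-y)+\frac L2\|\cdot-y\|^2$ over $\mathcal C$. Compare the values at $x$ and $x_\star$, and use both sides of (3). □

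**Example 1.** On the unit sphere, the Lagrange multiplier defined by $\nabla f(x_\star)=\gamma x_\star$ satisfies (4). For the global minimizer of (1), $\gamma\le\lambda_{\min}(A)$ [1], strictly so unless $b$ is orthogonal to the bottom eigenspace. For orthonormal frames with $\nabla f(X_\star)=X_\star\Gamma$ and $\Gamma$ symmetric, we can take $\gamma=\lambda_{\max}(\Gamma)$. On any set, $\gamma=0$ works if $x_\star$ also minimizes $f$ over the convex hull.

**Example 2.** The condition $\gamma<\mu$ does not suffice for PGD. Take $A=\mathrm{diag}(\mu,L)$ with $L>3\mu$, $b=0$, and $\mathcal C=\{0,\pm(1,0),\pm(0,1)\}$. The origin has multiplier $0$. If $\alpha<1/(2\mu)$, then $(1,0)$ is a fixed point. If $\alpha>3/(2L)$, then $\pm(0,1)$ is a two-cycle. Every constant step size falls into one of these cases.

From now on, $x_\star$ has multiplier $\gamma$, and $\gamma<\mu$ except in Theorem 5. Set

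$$g(x)=\nabla f(x)-\gamma x,\qquad g_\star=g(x_\star).$$

Our upper bounds use $\mathcal C$ only through the following inequality.

**Lemma 2 (Reflection inequality).** *Let $s\ge\ell_1$, $v\in\mathbb R^n$ and $x=\mathcal P(v/(s+\gamma))$. Put $u=x-x_\star$ and $d=v-(sx_\star-g_\star)$. Then*

$$s\|u\|^2\le2d^Tu,\qquad\text{or equivalently,}\qquad\|sx-v-g_\star\|\le\|d\|.\tag{5}$$

*Proof.* Let $\theta=s+\gamma\ge\mu>0$. Since $x$ is no farther from $v/\theta$ than $x_\star$ is, we have $(\theta x_\star-v)^Tu+\frac\theta2\|u\|^2\le0$. Subtracting (4) gives the first inequality. It is equivalent to $\|su-d\|\le\|d\|$, and $su-d=sx-v-g_\star$. □

## 3. THE TWO-AVERAGE PROJECTED GRADIENT ALGORITHM

For the quadratic (1), define

$$M_1=\frac{LI-A}{L-\mu},\qquad M_2=\frac{A-\mu I}{L-\mu}.$$

These matrices are positive semidefinite, with $M_1+M_2=I$ and $\ell_1M_1+\ell_2M_2=A-\gamma I$. The algorithm keeps one estimate of $x_\star$ for each end of the spectrum. Throughout, $i$ ranges over $\{1,2\}$.

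**Definition 2.** *A **schedule** consists of initial weights $w_{0,i}>0$ and numbers $s_t\in[\ell_1,\ell_2]$, $m_t\ge0$, $\nu_{t,i}\ge0$, $w_{t,i}$ for $t\ge1$, such that*

$$w_{t-1,i}=\nu_{t,i}+m_t(s_t-\ell_i)^2,\qquad w_{t,i}=\nu_{t,i}+m_t\ell_i^2.\tag{6}$$

By induction, all weights $w_{t,i}$ are positive.

**Algorithm 1: Two-Average Projected Gradient**

1. Initialize $y_1=y_2=x^{(0)}$.
2. For $t=1,\dots,N$:
   - $v=b+\sum_i(s_t-\ell_i)M_iy_i$
   - $x^{(t)}=\mathcal P\big(v/(s_t+\gamma)\big)$
   - $y_i\leftarrow y_i+\dfrac{m_ts_t\ell_i}{w_{t,i}}\,(x^{(t)}-y_i)$ for $i=1,2$
3. Return $\hat x=M_1y_1+M_2y_2$.

Forming $v$ or $\hat x$ takes one product with $A$. When $y_1=y_2$, the point $x^{(t)}$ is a PGD step of size $1/(s_t+\gamma)\in[1/L,1/\mu]$.

**Example 3 (Constant schedule).** Let $s_t=s=2\ell_1\ell_2/(\ell_1+\ell_2)$, so that $|s-\ell_i|=\rho\ell_i$. Then $m_t=\rho^{-2t}$, $\nu_{t,i}=0$ and $w_{t,i}=\rho^{-2t}\ell_i^2$ satisfy (6). The updates become

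$$y_1\leftarrow(1+\rho)x^{(t)}-\rho y_1,\qquad y_2\leftarrow(1-\rho)x^{(t)}+\rho y_2.$$

The best schedule for a given $N\ge1$ comes from a convex program in $2N+2$ variables that depends only on $\ell_1$ and $\ell_2$.

**Definition 3.** *For numbers $p_{0,i}\ge p_{1,i}\ge\dots\ge p_{N,i}\ge0$, write*

$$r_t=\sum_ip_{t,i},\qquad E_t=\sum_i\ell_ip_{t,i},\qquad D_t=\sum_i\ell_i^2p_{t,i}.$$

*We call $p$ a **profile** if $r_0=1$ and, with the convention $0/0=0$,*

$$D_{t-1}-D_t\ge E_{t-1}^2/r_{t-1},\qquad t=1,\dots,N.\tag{7}$$

*Let $\varepsilon_N$ be the maximum of $\sqrt{r_N}$ over all profiles.*

Profiles form a compact convex set. Each will give a hard instance, while the Lagrange multipliers of the program give an algorithm.

**Lemma 3.** *(i) $\rho^N\le\varepsilon_N\le\min\{\kappa,17\}\,\rho^N$.*

*(ii) There is a schedule, called optimal, with $w_{0,i}=\varepsilon_N^2$ and $w_{N,i}\ge1$.*

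Proofs not given in the text are in the appendix.

## 4. CONVERGENCE ANALYSIS

In this section, $\mathcal C$ is any closed set, $x^{(0)}$ is any starting point, and $R=\|x^{(0)}-x_\star\|$.

**Theorem 1.** *Let $f$ be the quadratic (1), and let $x_\star$ have multiplier $\gamma<\mu$. With the optimal schedule, Algorithm 1 satisfies*

$$\|\hat x-x_\star\|\le\varepsilon_NR.$$

*With the constant schedule, its feasible iterates satisfy $\|x^{(t)}-x_\star\|\le(\kappa+1)\rho^tR$ for all $t\ge1$.*

The estimate $\hat x$ need not be feasible. By Lemma 1(iii), one more projection gives a feasible point with objective gap at most $\frac{L-\mu}2\varepsilon_N^2R^2$.

**Theorem 2.** *Let $f$ satisfy (3), and let $x_\star$ have multiplier $\gamma<\mu$. A method with unrestricted access to $f$ can achieve $\|\hat x-x_\star\|\le\sqrt2\,\varepsilon_NR$ with $N$ projections.*

**Remark 1.** With the constant schedule, the method in the proof of Theorem 2 reduces to

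$$x=\mathcal P\big(y-\nabla f(y)/(s+\gamma)\big),\qquad g(y^+)=g(y)+s(x-y).$$

This is Peaceman–Rachford splitting [15], after $\frac12(\gamma+s/2)\|x\|^2$ is moved from the objective to the constraint term. Algorithm 1 avoids inverting $g$ by treating $A$ as the compression of a matrix with two eigenvalues, a device from dilation theory [16].

**Saving gradients with momentum.** Gradients often cost more than projections. The next method combines Lemma 2 with Nesterov's acceleration [17] and the sliding idea of Lan and Zhou [18].

**Algorithm 2: One Epoch of Sliding Projected Gradient**

1. Given $\bar x_0$, set $z_0=\bar x_0$, $h=g(\bar x_0)$ and $K=\lceil\sqrt{12\kappa}\,\rceil$.
2. For $k=1,\dots,K$:
   - Set $\tau=2/(k+1)$, $\beta=2\ell_2/k$ and $y=(1-\tau)\bar x_{k-1}+\tau z_{k-1}$. Evaluate $g(y)$.
   - For $j=1,\dots,k$:
     - $q_j=\big(\beta z_{k-1}+\ell_1y+h-g(y)\big)/(\beta+\ell_1)$
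     - $h\leftarrow h+\ell_1\big[\mathcal P\big((\ell_1q_j-h)/\mu\big)-q_j\big]$
   - Set $z_k=\frac1k\sum_jq_j$ and $\bar x_k=(1-\tau)\bar x_{k-1}+\tau z_k$.
3. Return $\bar x_K$.

**Theorem 3.** *Let $f$ satisfy (3), let $x_\star$ have multiplier $\gamma<\mu$, and let $0<\epsilon\le1/2$. Starting from $x^{(0)}$, $\lceil\log_2(\kappa/\epsilon^2)\rceil$ successive epochs of Algorithm 2 give a point within $\epsilon R$ of $x_\star$. They use $O(\sqrt\kappa\log(\kappa/\epsilon))$ gradients and $O(\kappa\log(\kappa/\epsilon))$ projections.*

## 5. LOWER BOUNDS

An *$N$-projection method* knows $f,\mu,L,\gamma,x^{(0)}$ and a bound $R$ on the initial distance. It learns about $\mathcal C$ only through $N$ adaptive calls to $\mathcal P$, and then outputs any $\hat x\in\mathbb R^n$. Queries, memory and computation are unrestricted. The tie-breaking rule of $\mathcal P$ is part of the instance. By translation and scaling, we take $x^{(0)}=0$ and $R=1$.

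**Theorem 4.** *Let $\gamma<\mu$, $N\ge1$, $n$ even, and $f(x)=\frac12x^TAx$ with $A=\mathrm{diag}(\mu I_{n/2},LI_{n/2})$. Call $\mathcal C$ admissible if it is a closed subset of the unit sphere and contains a point $x_\star$ with multiplier $\gamma$.*

*(i) If $n\ge4N+4$, every deterministic $N$-projection method has $\|\hat x-x_\star\|\ge\varepsilon_N$ on some admissible set with at most $N+1$ points.*

*For each $\eta>0$ and all sufficiently large $n$, the following hold for every randomized $N$-projection method.*

*(ii) On some admissible set, $\|\hat x-x_\star\|\ge\varepsilon_N-\eta$ with probability at least $1-\eta$.*

*(iii) On some admissible set, with probability at least $1-\eta$, either $\hat x\notin\mathcal C$ or $f(\hat x)-f(x_\star)\ge\frac{L-\mu}2\rho^{2N+1}-\eta$.*

Theorems 1, 2 and 4 together give our main result.

**Corollary 1.** *Fix $0<\mu<L$, $\gamma<\mu$ and $N\ge1$. Consider all dimensions, closed sets and quadratics (1) whose solution has multiplier $\gamma$ and lies within $R$ of $x^{(0)}$. Then*

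$$\inf_{N\text{-projection methods}}\ \sup_{\text{instances}}\ \mathbb E\|\hat x-x_\star\|=\varepsilon_NR.$$

*If all objectives satisfying (3) are allowed, the value lies in $[\varepsilon_NR,\sqrt2\,\varepsilon_NR]$. In both cases, the number of projections necessary and sufficient for distance $\epsilon R$, $0<\epsilon<1$, is $\log(1/\epsilon)/\log(1/\rho)+O(\kappa)$.*

The last statement uses Lemma 3(i) and $\log(1/\rho)\ge2/\kappa$.

**Example 4 (An initial plateau).** Let $N<\kappa-1$. Choose $r_t$ proportional to $1+1/(\kappa-1-N+t)$, and set $p_{t,1}=r_N$ and $p_{t,2}=r_t-r_N$. With $\zeta=\kappa-2-N+t$, both sides of (7) equal $\ell_1^2r_N\kappa(\kappa-1)/(\zeta(\zeta+1))$. Hence

$$\varepsilon_N^2\ge1-\frac{N}{(\kappa-1)(\kappa-N)}.$$

For large $\kappa$, the first $0.99\kappa$ projections therefore give almost no guaranteed reduction in distance.

**Remark 2.** For $\kappa\ge2$ and $\epsilon\le1/\kappa$, both counts in Theorem 3 have optimal order among deterministic methods in unrestricted dimension. Corollary 1 handles projections. For gradients, the classical $\Omega(\sqrt\kappa\log(1/\epsilon))$ bound [17, 19] holds for rotations of one quadratic $F$ with curvature in $[\ell_1,\ell_2]$. Scale $F$ so that its minimizer has unit norm, and minimize $F+\frac\gamma2\|x\|^2$ over the unit sphere. The solution has multiplier $\gamma$, and projections reveal nothing about $F$.

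Finally, we turn to the other side of the threshold. Without any multiplier condition, the starting point has distance at most $R$, and one PGD step has objective gap at most $\frac{L-\mu}2R^2$. For $\gamma\ge\mu$, subexponentially many projections cannot improve either guarantee by a constant factor.

**Theorem 5.** *Let $\gamma\ge\mu$, $n\ge3$, $0<\delta<1$, and $f(x)=\frac12x^TAx$ with $A=\mathrm{diag}(L,\mu,\dots,\mu)$. For every randomized $N$-projection method, there is a closed subset $\mathcal C$ of the unit sphere, whose unique minimizer $x_\star$ has multiplier $\gamma$, with the following property. With probability at least $1-(N+1)e^{-(n-1)\delta^2/2}$, we have $\|\hat x-x_\star\|^2\ge1-\delta^2$, and either $\hat x\notin\mathcal C$ or*

$$f(\hat x)-f(x_\star)\ge\tfrac{L-\mu}2(1-\delta^2).$$

## 6. CONCLUSION AND FUTURE WORKS

In the projection oracle model, the multiplier that governs the fixed points in [1] also governs global complexity. Dimension-free convergence over all closed sets is possible exactly when $\gamma<\mu$, and the optimal rate per projection is then $(L-\mu)/(L+\mu-2\gamma)$. Three questions remain: (i) whether the factor $\sqrt2$ in Theorem 2 can be removed; (ii) whether the exact rate $\rho$ is attainable with one gradient per projection for non-quadratic objectives; and (iii) which regularity assumptions on a non-convex set allow fewer projections.

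## 7. APPENDIX

### Proof of Lemma 3

(i) Consider the geometric array

$$(p_{t,1},p_{t,2})=\sigma^{2t}\,\frac{(\ell_2,\ell_1)}{\ell_1+\ell_2}.\tag{8}$$

It has $r_t=\sigma^{2t}$, $D_t=\ell_1\ell_2r_t$ and $E_t^2/r_t=(1-\rho^2)D_t$. Thus (7) holds with equality for $\sigma=\rho$, and strictly for $0<\sigma<\rho$. In particular, $\varepsilon_N\ge\rho^N$.

Now take an optimal profile. Since $(\ell_1+\ell_2)E_t=D_t+\ell_1\ell_2r_t$, $E_t\ge\ell_1r_t$ and $0<r_N\le r_t\le1$, inequality (7) gives

$$D_{t-1}-D_t\ge\max\Big\{(1-\rho^2)D_{t-1},\ \frac{D_{t-1}^2}{(\ell_1+\ell_2)^2},\ \ell_1^2r_N\Big\}.\tag{9}$$

The first bound, which uses the arithmetic-geometric mean inequality, yields $\ell_1^2r_N\le D_N\le\rho^{2N}\ell_2^2$. Hence $\varepsilon_N\le\kappa\rho^N$.

Suppose $\kappa\ge17$, let $k=\lceil(\kappa+1)/4\rceil$, and first assume $N\ge2k$. The second bound in (9) gives $1/D_t-1/D_{t-1}\ge(\ell_1+\ell_2)^{-2}$, so $D_k\le(\ell_1+\ell_2)^2/k$. Using the third bound on the last $k$ steps and the first in between,

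$$k\ell_1^2r_N\le D_{N-k}\le\rho^{2(N-2k)}(\ell_1+\ell_2)^2/k.$$

Therefore $\varepsilon_N\le4\rho^{N-2k}$. This also holds for $N<2k$, because $\varepsilon_N\le1$. Finally, $\rho^{-2k}\le\exp\frac{\kappa+5}{\kappa-1}\le e^{11/8}<4$.

(ii) Where all $r_t>0$, the functions $G_t=D_{t-1}-D_t-E_{t-1}^2/r_{t-1}$ are smooth and concave. An optimal profile lies in this region, and (8) with $\sigma<\rho$ is a Slater point. The KKT theorem therefore gives $m_t,\nu_{t,i},\chi_i\ge0$ and $\omega\in\mathbb R$, satisfying complementary slackness, for which

$$\mathcal L=r_N+\omega(1-r_0)+\sum_tm_tG_t+\sum_{t,i}\nu_{t,i}(p_{t-1,i}-p_{t,i})+\sum_i\chi_ip_{N,i}$$

is stationary at the optimum. Put $s_t=E_{t-1}/r_{t-1}\in[\ell_1,\ell_2]$. Then

$$\frac{\partial G_t}{\partial p_{t-1,i}}=(s_t-\ell_i)^2,\qquad\frac{\partial G_t}{\partial p_{t,i}}=-\ell_i^2.$$

Define $w_{0,i}=\omega$ and $w_{t,i}=\nu_{t,i}+m_t\ell_i^2$. Stationarity in $p_{t-1,i}$ is the first equation of (6). Stationarity in $p_{N,i}$ gives $w_{N,i}=1+\chi_i\ge1$.

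The function $\mathcal L-\omega$ is positively homogeneous of degree one in $p$. By Euler's identity, it vanishes at a stationary point. Complementary slackness gives $\mathcal L=r_N$ there, so $\omega=\varepsilon_N^2$. □

### Proof of Theorem 1

Write $\|e\|_i^2=e^TM_ie$. Convexity of the square, applied coordinatewise in an eigenbasis of $A$, gives

$$\|M_1e_1+M_2e_2\|^2\le\|e_1\|_1^2+\|e_2\|_2^2\tag{10}$$

for all vectors $e_1,e_2$. Let $V_t=\sum_iw_{t,i}\|y_i-x_\star\|_i^2$, evaluated after step $t$. We claim that $V_t\le V_{t-1}$ for every schedule.

Let $e_i=y_i-x_\star$ before step $t$. Put $u=x^{(t)}-x_\star$ and $d_i=(s_t-\ell_i)e_i$. Since

$$s_tx_\star-g_\star=b+\sum_i(s_t-\ell_i)M_ix_\star,$$

the vector $d$ of Lemma 2 is $\sum_iM_id_i$. Define $\tilde e_i=e_i+(s_t/\ell_i)(u-e_i)$, so that $\ell_i\tilde e_i=s_tu-d_i$. By (5),

$$\sum_i\ell_i^2\|\tilde e_i\|_i^2=s_t^2\|u\|^2-2s_td^Tu+\sum_i\|d_i\|_i^2\le\sum_i(s_t-\ell_i)^2\|e_i\|_i^2.\tag{11}$$

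The new error $y_i-x_\star$ is the convex combination $(\nu_{t,i}e_i+m_t\ell_i^2\tilde e_i)/w_{t,i}$. Convexity, (11) and (6) now give

$$V_t\le\sum_i\Big(\nu_{t,i}\|e_i\|_i^2+m_t\ell_i^2\|\tilde e_i\|_i^2\Big)\le\sum_iw_{t-1,i}\|e_i\|_i^2=V_{t-1}.\tag{12}$$

For the optimal schedule, (10) yields $\|\hat x-x_\star\|^2\le V_N\le V_0=\varepsilon_N^2R^2$.

For the constant schedule, (10) yields $\|d\|^2\le\rho^{2t}V_{t-1}\le\rho^{2t}\ell_2^2R^2$. By (5), $\|u\|\le2\|d\|/s$, and $2\ell_2/s=\kappa+1$. □

### Proof of Theorem 2

Define

$$\phi_1(x)=\frac{Lx-\nabla f(x)}{L-\mu},\qquad\phi_2(x)=\frac{\nabla f(x)-\mu x}{L-\mu}.$$

Then $x=\sum_i\phi_i(x)$ and $g(x)=\sum_i\ell_i\phi_i(x)$. The map $\phi_2$ is the gradient of a convex 1-smooth function. Its cocoercivity [17, Theorem 2.1.5] states that

$$(\phi_1(x)-\phi_1(y))^T(\phi_2(x)-\phi_2(y))\ge0.\tag{13}$$

Use the optimal schedule. Since $(s_t-\ell_1)(s_t-\ell_2)\le0$, (13) shows that addition, $(a_1,a_2)\mapsto a_1+a_2$, is 1-Lipschitz on the set

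$$\big\{\big((s_t-\ell_1)\phi_1(x),\,(s_t-\ell_2)\phi_2(x)\big):x\in\mathbb R^n\big\}.$$

Kirszbraun's theorem [20] says that a 1-Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Let $T_t:\mathbb R^{2n}\to\mathbb R^n$ be such an extension. It does not depend on $\mathcal C$.

Start from $y_i=\phi_i(x^{(0)})$, and at step $t$ compute

$$v=T_t\big((s_t-\ell_1)y_1,(s_t-\ell_2)y_2\big),\qquad x=\mathcal P\big(v/(s_t+\gamma)\big),$$

$$z=g^{-1}(s_tx-v),\qquad y_i\leftarrow\big(\nu_{t,i}y_i+m_t\ell_i^2\phi_i(z)\big)/w_{t,i}.$$

The inverse exists because $g$ is the gradient of a strongly convex function.

Let $e_i=y_i-\phi_i(x_\star)$ before the step, and let $\tilde e_i=\phi_i(z)-\phi_i(x_\star)$. Using (13), Lemma 2 and the Lipschitz property in turn,

$$\sum_i\ell_i^2\|\tilde e_i\|^2\le\|g(z)-g_\star\|^2\le\|v-(s_tx_\star-g_\star)\|^2\le\sum_i(s_t-\ell_i)^2\|e_i\|^2.$$

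As in (12), $\sum_iw_{t,i}\|y_i-\phi_i(x_\star)\|^2$ is nonincreasing. By (13), it is initially at most $\varepsilon_N^2R^2$. Hence $\hat x=y_1+y_2$ satisfies $\|\hat x-x_\star\|^2\le2\varepsilon_N^2R^2$. □

### Proof of Theorem 3

Let

$$G(x)=f(x)-f(x_\star)-\nabla f(x_\star)^T(x-x_\star)-\tfrac\gamma2\|x-x_\star\|^2.$$

This function has curvature in $[\ell_1,\ell_2]$, gradient $g-g_\star$, and minimum value $G(x_\star)=0$. Put $S=\|h-g_\star\|^2/(2\ell_1)$, and let $S^+$ be its value after an inner step. Lemma 2, with $s=\ell_1$ and $v=\ell_1q_j-h$, gives

$$(h-g_\star)^T(q_j-x_\star)\le S-S^++\tfrac{\ell_1}2\|q_j-x_\star\|^2.\tag{14}$$

The point $q_j$ minimizes the $(\beta+\ell_1)$-strongly convex function

$$q\mapsto(g(y)-h)^Tq+\tfrac{\ell_1}2\|q-y\|^2+\tfrac\beta2\|q-z_{k-1}\|^2.$$

Compare its values at $q_j$ and $x_\star$, drop the term $\frac{\ell_1}2\|q_j-y\|^2$, and add (14). This gives

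$$\begin{aligned}&\nabla G(y)^T(q_j-x_\star)+\tfrac\beta2\|q_j-z_{k-1}\|^2+\tfrac\beta2\|q_j-x_\star\|^2\\&\qquad\le\tfrac{\ell_1}2\|y-x_\star\|^2+\tfrac\beta2\|z_{k-1}-x_\star\|^2+S-S^+.\end{aligned}\tag{15}$$

Let $S_k$ be the value of $S$ after outer step $k$. Averaging over $j$ and using convexity, (15) holds with $z_k$ in place of $q_j$ and $(S_{k-1}-S_k)/k$ in place of $S-S^+$.

We have $\bar x_k-y=\tau(z_k-z_{k-1})$ and $\ell_2\tau\le\beta$. Smoothness and convexity therefore give

$$G(\bar x_k)\le(1-\tau)G(\bar x_{k-1})+\tau\Big[G(y)+\nabla G(y)^T(z_k-y)+\tfrac\beta2\|z_k-z_{k-1}\|^2\Big].$$

Strong convexity gives $G(y)+\nabla G(y)^T(x_\star-y)+\frac{\ell_1}2\|y-x_\star\|^2\le0$. Together with the averaged form of (15), this bounds the bracket by

$$\tfrac\beta2\big(\|z_{k-1}-x_\star\|^2-\|z_k-x_\star\|^2\big)+(S_{k-1}-S_k)/k.$$

Multiplying by $k(k+1)/2$ shows that

$$\tfrac{k(k+1)}2G(\bar x_k)+\ell_2\|z_k-x_\star\|^2+S_k$$

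is nonincreasing in $k$. Since $\|x-x_\star\|^2\le2G(x)/\ell_1$ and $\|\nabla G(x)\|^2\le2\ell_2G(x)$, its initial value is at most $3\kappa G(\bar x_0)$. Hence

$$G(\bar x_K)\le\frac{6\kappa}{K(K+1)}G(\bar x_0)\le\tfrac12G(\bar x_0).$$

After $J$ epochs, the squared distance is at most $\kappa2^{-J}R^2$. Each epoch uses $K$ gradients and $K(K+1)/2$ projections. □

### Proof of Theorem 4

We build a set from a profile, and hide it by the standard resisting oracle [19] and random rotation [21] arguments.

*Construction.* Fix a profile with $r_N>0$, and set $p_{N+1,i}=0$. Let $B=A-\gamma I$, with eigenspaces $\mathcal V_i$ for the eigenvalues $\ell_i$. Given orthonormal vectors $a_{1,i},\dots,a_{N+1,i}\in\mathcal V_i$, define

$$\xi_t=\sum_i\sqrt{p_{t-1,i}-p_{t,i}}\;a_{t,i},\qquad x_\star=c_{N+1}=\sum_{t=1}^{N+1}\xi_t,$$

$$c_t=\sum_{j<t}\xi_j+\sqrt{r_{t-1}}\,\frac{B\xi_t}{\|B\xi_t\|},\qquad t=1,\dots,N.$$

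Here $\|B\xi_t\|^2=D_{t-1}-D_t>0$ by (7). All $c_t$ are unit vectors. For a unit vector $x$, the left side of (4) equals $(Bx_\star)^T(x-x_\star)$. For $t\le N$, (7) gives

$$(Bx_\star)^T(c_t-x_\star)=\sqrt{r_{t-1}(D_{t-1}-D_t)}-E_{t-1}\ge0.\tag{16}$$

Thus $\{c_1,\dots,c_{N+1}\}$ is admissible.

Let $\Pi_t$ be the orthogonal projector onto the span of the $a_{j,i}$ with $j\ge t$. The points $c_t,\dots,c_{N+1}$ differ only within the range of $\Pi_t$. Denote the queries by $z_1,\dots,z_N$, and put $z_{N+1}=\hat x$.

(i) Use an optimal profile and $\mathcal C=\{c_1,\dots,c_{N+1}\}$, breaking ties by the smallest index. After seeing $z_t$, choose $a_{t,i}\in\mathcal V_i$ orthogonal to $z_1,\dots,z_t$ and to the earlier $a_{j,i}$. This imposes at most $2N+1<n/2$ conditions.

These choices ensure $\Pi_tz_t=0$, so $c_t,\dots,c_{N+1}$ are equidistant from $z_t$. The answer to query $t$ therefore lies among $c_1,\dots,c_t$ and does not depend on later choices. Finally,

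$$\|\hat x-x_\star\|\ge\|\Pi_{N+1}x_\star\|=\sqrt{r_N}=\varepsilon_N.$$

(ii) Mix an optimal profile with a small multiple of (8) for some $\sigma<\rho$. Then (16) is strict and $\sqrt{r_N}\ge\varepsilon_N-\eta/2$. Replace each $c_t$ by the closed spherical cap with center $c_t$ and angular radius $(N+1-t)\delta$. The last cap is the single point $x_\star$.

Let $\mathcal C_t$ be the union of the first $t$ caps, and let $\mathcal C=\mathcal C_{N+1}$. Within a cap, the left side of (16) changes by at most $\ell_2N\delta$. Hence $\mathcal C$ is admissible for some $\delta>0$ independent of $n$. Break ties by the smallest cap index, and then by a measurable rule depending only on the query and that cap.

Draw the two orthonormal families independently and uniformly. Consider an auxiliary run in which query $t$ is answered by projection onto $\mathcal C_t$. In this run, $z_t$ depends only on the method's randomness and on the $a_{j,i}$ with $j<t$. Conditionally on these, each remaining $a_{j,i}$ is uniform on the unit sphere of a subspace of dimension at least $n/2-N$. By Markov's inequality, for any $\zeta>0$, the event

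$$\|\Pi_tz_t\|\le\zeta\|z_t\|\qquad\text{for all }t\le N+1\tag{17}$$

fails with probability at most $(N+1)^2/(\zeta^2(n/2-N))$.

Choose $\zeta\le\eta/4$ so small that two angles in $[0,\pi]$ differ by less than $\delta$ whenever their cosines differ by at most $2\zeta$. Suppose (17) holds and $z_t\ne0$. For $j>t$, the angles from $z_t$ to $c_j$ and to $c_t$ then differ by less than $\delta$. The radius of cap $t$ exceeds that of cap $j$ by at least $\delta$, so cap $j$ is no closer to $z_t$ than cap $t$. If $z_t=0$, the first cap is selected. By induction, the actual and auxiliary runs coincide on (17).

On this event, $\|\hat x\|\le2$ implies

$$\|\hat x-x_\star\|\ge\|\Pi_{N+1}(\hat x-x_\star)\|\ge\sqrt{r_N}-2\zeta\ge\varepsilon_N-\eta.$$

If $\|\hat x\|>2$, the distance exceeds $1\ge\varepsilon_N$. For large $n$, (17) has probability at least $1-\eta$. Averaging over the families gives one fixed set with the stated property.

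(iii) Repeat (ii) with horizon $N+1$ and the profile (8), treating $\hat x$ as an additional query. A feasible $\hat x$ is its own unique projection. On (17), it therefore lies in one of the first $N+1$ caps. At their centers,

$$f(c_t)-f(x_\star)=\frac12\Big(r_{t-1}\frac{\xi_t^TB^3\xi_t}{\xi_t^TB^2\xi_t}-E_{t-1}\Big)=\frac{r_{t-1}}2\cdot\frac{(\ell_2-\ell_1)^2}{\ell_1+\ell_2}\ge\frac{L-\mu}2\,\rho\,\sigma^{2N}.$$

Taking $\sigma$ close to $\rho$ and then $\delta$ small proves the claim. □

### Proof of Theorem 5

Write $x=(x_1,x')$, and let $\mathcal C_0=\{x:\|x\|=1,\ \|x'\|\le\delta\}$. Draw $w$ uniformly from the unit sphere of $\mathbb R^{n-1}$. Set $x_\star=(0,w)$ and $\mathcal C=\mathcal C_0\cup\{x_\star\}$. Break ties in favor of $\mathcal C_0$, by a rule independent of $w$.

Since $Ax_\star=\mu x_\star$, the point $x_\star$ has multiplier $\mu$, and hence also $\gamma$. Every point of $\mathcal C_0$ has objective gap at least $\frac{L-\mu}2(1-\delta^2)$.

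Run the method on $\mathcal C_0$. Its queries and output are then independent of $w$. For a fixed vector $z'$, the probability that $w^Tz'>\delta\|z'\|$ is at most $e^{-(n-1)\delta^2/2}$ [22, Lemma 2.2]. Thus, with the stated probability, $z^Tx_\star\le\delta\|z'\|$ holds for all $N$ queries and for the output.

For every $z$, we have $\max_{x\in\mathcal C_0}z^Tx\ge\delta\|z'\|$. On the event above, the run on $\mathcal C$ therefore receives the same answers. Its output satisfies

$$\|\hat x-x_\star\|^2\ge\|\hat x\|^2-2\delta\|\hat x\|+1\ge1-\delta^2.$$

In particular, a feasible output lies in $\mathcal C_0$. Averaging over $w$ gives a fixed instance. □
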